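# How much significance can be gained by choosing the weights of the least weighted squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** The least weighted squares estimator and Víšek's estimator of the error scale depend on a nonincreasing weight function, which in practice is chosen after looking at the data. We ask how large this choice can make the $t$-statistic of a true hypothesis. The regressors are assumed i.i.d., bounded and of fixed dimension. The error density is known up to scale, symmetric, smooth and strictly unimodal, with a nondegenerate mode and mild tail conditions. Allow all weight functions that are constant on the $k_n$ smallest squared residuals, where $\log n\ll k_n\ll n$. We prove that the largest $t$-statistic minus $\sqrt{\frac32\log\min(n/k_n,\sqrt n)}$ converges in law to $N(0,\frac34)$. Hence the gain saturates at $\sqrt{\frac34\log n}$, whereas choosing only a trimming level gains $\mathcal O_p(\sqrt{\log\log n})$. Requiring relative efficiency at least $\eta<1$ multiplies the leading term by $\sqrt{1-\eta}$. The scale estimator stays uniformly consistent over the whole class. For a fixed range of weights we give asymptotic critical values that are valid after any choice.

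*Keywords and phrases:* least weighted squares, scale estimator, data-dependent weights, simultaneous inference, concave majorant.

---

For a fixed dimension $p$ and an unknown $\beta^0\in R^p$, consider the linear regression model

$$Y_i=X_i^\top\beta^0+e_i,\qquad i=1,\dots,n. \tag{1}$$

The following assumptions are used throughout.

**Conditions $\mathcal C1$** The pairs $(X_i,e_i)$ are i.i.d. and $X_1$ is independent of $e_1$. The vector $X_1$ is bounded and $EX_1X_1^\top$ is nonsingular. For an unknown $\sigma>0$, the variable $e_1/\sigma$ has a known density $f$ with unit variance. This density is even and three times continuously differentiable, $f'(r)<0$ for $r>0$, and $f''(0)<0$. Finally, $\int|r|^5f(r)\,dr<\infty$ and $\int r^2f'(r)^2/f(r)\,dr<\infty$.

**Remark 1** The conditions admit the normal and logistic laws, finite scale mixtures of normal laws, and Student's law with more than five degrees of freedom. An intercept is allowed. Knowledge of $f$ is needed only for normalizing constants, as in [15].

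Write $r_i(\beta)=Y_i-X_i^\top\beta$ and let $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ be the ordered squared residuals. For a nonincreasing weight function $w$, the *least weighted squares* (LWS) estimator and the scale estimator of Jan Ámos Víšek [15] are

$$\hat\beta_w\in\arg\min_\beta L_w(\beta),\qquad \hat\sigma_w^2=\frac{L_w(\hat\beta_w)}{\gamma_w},\qquad\text{where}\quad L_w(\beta)=\frac1n\sum_{i=1}^n w\Big(\frac{i-1}n\Big)r_{(i)}^2(\beta) \tag{2}$$

and $\gamma_w$ is a constant. Zero-one weights give the *least trimmed squares* (LTS). One purpose of $\hat\sigma_w$ is to studentize $\hat\beta_w$, which yields a $t$-statistic $T_w$.

The theorems of [15] concern a weight function fixed in advance. Its numerical study, however, adjusts $w$ repeatedly while watching the estimates, and recommends doing so in practice. This raises a question. If the model and the tested hypothesis are true, how large can the choice of $w$ make $T_w$? The answer is also the critical value that protects against every rule of choice, in the sense of Berk et al. [2].

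For fixed weights, consistency and $\sqrt n$-consistency of LWS are proved in Víšek [16], [17], and asymptotic normality in the location model in Mašíček [11]. Pavel Čížek [5] allows data-dependent weights which settle to a deterministic limit. Riani et al. [13] advocate monitoring a robust fit along a tuning parameter, and Johansen and Nielsen [9] give a limit theory for the related forward search. Chen and Bien [4] correct inference for specified rules of outlier removal.

The work closest to our question is by Timothy Armstrong and Michal Kolesár [1]. They maximize a $t$-statistic over one bandwidth or trimming parameter. They assume a uniform linear representation and find the iterated-logarithm growth of Darling and Erdős [6]. In our problem the tuning parameter is a whole function, the objective is not convex, and the linear representation fails on part of the class.

Let $w$ range over the nonincreasing functions equal to $1$ on $[0,a_n)$, where $a_n\to0$ and $na_n/\log n\to\infty$. Our main result, Theorem 3, says that under Conditions $\mathcal C1$

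$$\sup_w T_w-\sqrt{\Lambda_n}\ \xrightarrow{d}\ N\big(0,\tfrac34\big),\qquad \Lambda_n=\tfrac32\log\min\{a_n^{-1},\sqrt n\}. \tag{3}$$

Neither the centering nor the limit depends on $f$, $p$ or the law of the regressors. For $a_n\le n^{-1/2}$, a true hypothesis can therefore be given the nominal $p$-value $n^{-3/8+o_p(1)}$.

Linearization would predict $\frac32\log a_n^{-1}$ in place of $\Lambda_n$, which is up to twice as much. The saturation occurs because $\hat\beta_w$ is a *global* minimizer. Features of $w$ on scales much finer than the standard error change the gradient of $L_w$, but change its values too little to move the minimizer appreciably. Theorem 2 makes this precise.

The Gaussian problem to which we reduce the question has been studied before. Its normal limit, with variance three times the mean, goes back to Groeneboom [7] and Groeneboom and Pyke [8]. Its exact law is a mixture of $\chi^2$ laws. The mixing weights are the conic intrinsic volumes of an Ornstein–Uhlenbeck spiral cone, recently determined by Zakhar Kabluchko [10]. We therefore claim no novelty for Lemma 6, and derive it only to keep the paper self-contained.

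## Letting the data choose the weights

**Definition 1** For $0<a<b\le1$, let $\mathcal W(a,b)$ be the set of nonincreasing right-continuous functions $w:[0,1)\to[0,1]$ with $w=1$ on $[0,a)$ and $w=0$ on $[b,1)$. Equivalently, $w(u)=\mu((u,1])$ for a probability measure $\mu=\mu_w$ on $[a,b]$.

Let $G$ be the distribution function of $|e_1|/\sigma$ and let $q=G^{-1}$, with $q(1)=\infty$. Put

$$v(\alpha)=\int_0^\alpha q^2(u)\,du,\qquad h(\alpha)=-2\int_0^{q(\alpha)}rf'(r)\,dr. \tag{4}$$

For a finite measure $\nu$ on $(0,1]$, with $w_\nu(u)=\nu((u,1])$, put

$$\gamma(\nu)=\int v\,d\nu=\int_0^1w_\nu q^2,\qquad H(\nu)=\int h\,d\nu,\qquad J(\nu)=\int\alpha^{3/2}\,d\nu(\alpha),$$

$$V(\nu)=\iint v(\alpha\wedge\tilde\alpha)\,d\nu(\alpha)\,d\nu(\tilde\alpha)=\int_0^1w_\nu^2q^2. \tag{5}$$

The constant in (2) is $\gamma_w=\gamma(\mu_w)$.

**Definition 2** Let $\kappa_w=\sqrt{V(\mu_w)}/H(\mu_w)$ and $\tau_w=\kappa_w/\sqrt n$. For a fixed $\theta\ne0$, the $t$-statistic of the true value of $\theta^\top\beta^0$ is

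$$T_w=\frac{\theta^\top(\hat\beta_w-\beta^0)}{\hat\sigma_w\,\kappa_w\sqrt{\theta^\top\big(\sum_iX_iX_i^\top\big)^{-1}\theta}}. \tag{6}$$

For each fixed $w\in\mathcal W(a,b)$ it is asymptotically standard normal, by Corollary 1 below.

**Conditions $\mathcal C2$** The number $b\in(0,1]$ is fixed, $0<a_n<b$, and $na_n/\log n\to\infty$.

**Remark 2** Some lower bound on $a_n$ is needed: if only $p$ residuals have positive weight, the fit is exact and $\hat\sigma_w=0$. A minimizer in (2) always exists, since $L_w$ is the minimum of finitely many nonnegative quadratic functions. All statements hold for every selection of global minimizers, with outer probabilities where necessary.

By equivariance we assume in the proofs that $\beta^0=0$, $\sigma=1$, $EX_1X_1^\top=I$ and $\|\theta\|=1$. Let $\|X_1\|\le K$. We write

$$\ell=\log n,\qquad \varepsilon(\alpha)=\sqrt{\ell/(n\alpha)}.$$

Positive constants $c,C$, and those in $\mathcal O(\cdot)$, depend only on the model and on $b$. "With high probability" (w.h.p.) means on an event whose probability tends to one and which does not depend on $\alpha$, $\beta$ or $w$.

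Since $-f'(r)\asymp r$ on bounded subsets of $(0,\infty)$, we have

$$v(\alpha)\asymp h(\alpha)\asymp\alpha^3\quad\text{on }(0,1]. \tag{7}$$

Also $q(u)\ge cu$, and $q$ is Lipschitz on $[0,3/4]$.

**Assertion 1** We have $V(\nu_1+\nu_2)\ge V(\nu_1)+V(\nu_2)$. If $\nu$ is carried by $[\alpha_1,\alpha_2]$, then

$$H(\nu)\asymp\gamma(\nu)\le C\alpha_2^{3/2}\sqrt{V(\nu)},\qquad c\sqrt{V(\nu)}\le J(\nu)\le C\sqrt{V(\nu)\big(1+\log(\alpha_2/\alpha_1)\big)}. \tag{8}$$

Consequently, for $w\in\mathcal W(a_n,b)$,

$$cn^{-1/2}\le\tau_w\le C(na_n^3)^{-1/2},\qquad J(\mu_w)\le C\sqrt{\ell V(\mu_w)}=C\sqrt{n\ell}\,\tau_wH(\mu_w). \tag{9}$$

*Proof:* Superadditivity follows from (5). The first part of (8) follows from (7) and the Cauchy–Schwarz inequality. The lower bound on $J$ follows from $v(\alpha\wedge\tilde\alpha)\le\sqrt{v(\alpha)v(\tilde\alpha)}$.

For the upper bound write $J(\nu)=\frac32\int_0^{\alpha_2}w_\nu(u)u^{1/2}du$. The interval $[0,\alpha_1)$ contributes $w_\nu(0)\alpha_1^{3/2}\le C\sqrt{V(\nu)}$. On the remaining interval apply the Cauchy–Schwarz inequality to $w_\nu(u)u\cdot u^{-1/2}$. Finally, (9) follows from (8) and $J(\mu_w)\le Ca_n^{-3/2}H(\mu_w)$. □

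The LWS objective is a mixture of LTS objectives:

$$L_w(\beta)=\int L(\alpha,\beta)\,d\mu_w(\alpha),\qquad L(\alpha,\beta)=\frac1n\sum_{i\le\lceil n\alpha\rceil}r_{(i)}^2(\beta). \tag{10}$$

Let $G_\beta$ and $G_{n,\beta}$ be the true and empirical distribution functions of the $|r_i(\beta)|$. Then $L$ and its population version $\bar L$ are

$$L(\alpha,\beta)=\int_0^\infty\Big(\frac{\lceil n\alpha\rceil}n-G_{n,\beta}(r)\Big)_+2r\,dr,\qquad \bar L(\alpha,\beta)=\int_0^\infty\big(\alpha-G_\beta(r)\big)_+2r\,dr. \tag{11}$$

In particular $\bar L(\alpha,0)=v(\alpha)$. Finally, put $\psi_\alpha(r)=r\,I\{|r|\le q(\alpha)\}$.

**Lemma 1** Under Conditions $\mathcal C1$, $G_{s\beta}(r)$ is nonincreasing in $s\ge0$. Moreover, for $\|\beta\|\le1$ and $\alpha\in(0,1]$,

$$0\le G(r)-G_\beta(r)\le C\|\beta\|G(r), \tag{12}$$

$$\bar L(\alpha,\beta)\ge v(\alpha)+c\alpha^3\|\beta\|^2, \tag{13}$$

$$\bar L(\alpha,\beta)=v(\alpha)+h(\alpha)\|\beta\|^2+\mathcal O(\alpha^3\|\beta\|^3)\quad\text{if }\alpha\le\tfrac12. \tag{14}$$

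If also $0<\tilde\alpha<\min(1,2\alpha)$, then

$$\big\|E X_1\psi_{\tilde\alpha}(r_1(\beta))+h(\alpha)\beta\big\|\le C\alpha^3\|\beta\|\big(\|\beta\|+|\tilde\alpha/\alpha-1|\big)^{1/2}. \tag{15}$$

*Proof:* We have

$$G(r)-P(|e_1-s|\le r)=\int_0^{|s|}\big[f(|y-r|)-f(y+r)\big]dy.$$

The integrand is nonnegative, and is at most $C\min(r,1)$ for $y\le K$. This gives the monotonicity and (12). For $r\le q(1/2)$ and $y\le K$, the integrand is at least $c\int_{|y-r|}^{y+r}z\,dz=2cry$. Hence $G(r)-G_\beta(r)\ge cr\|\beta\|^2$ for such $r$. Integrating against $2r\,dr$ over $[0,q(\alpha/2)]$ gives (13).

Let $\alpha\le1/2$. For bounded $r$, Taylor's formula for $\int_{-r}^rf(y+s)dy$ gives

$$G_\beta(r)=G(r)+f'(r)\|\beta\|^2+\mathcal O(r\|\beta\|^3).$$

So the interval $[0,q(\alpha)]$ in (11) contributes the right-hand side of (14). Further, $\alpha-G_\beta(q(\alpha))\le C\alpha\|\beta\|^2$, and $G_\beta'$ is bounded below on bounded intervals, uniformly in $\|\beta\|\le1$. Thus $(q(\alpha),\infty)$ contributes $\mathcal O(\alpha^3\|\beta\|^4)$. This proves (14).

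For (15) put $x=q(\tilde\alpha)$ and

$$m(s)=E\psi_{\tilde\alpha}(e_1-s)=\int_{-x}^xrf(r+s)\,dr.$$

Then $m(0)=0$ and $m'(0)=-h(\tilde\alpha)$. Let $|s|\le K$. If $x\le2K$, then

$$|m''(s)|=\Big|\int_0^xr\big[f''(s+r)-f''(s-r)\big]dr\Big|\le C\tilde\alpha^3.$$

If $x>2K$, we use $m'(s)=x[f(x+s)+f(x-s)]-P(|e_1-s|\le x)$. By the Cauchy–Schwarz inequality and the last assumption in $\mathcal C1$,

$$x|f(x\pm s)-f(x)|\le2\int_{x-|s|}^{x+|s|}|rf'(r)|\,dr\le C|s|^{1/2}.$$

In both cases $|m(s)+h(\tilde\alpha)s|\le C\tilde\alpha^3|s|^{3/2}$. Put $s=X_1^\top\beta$, multiply by $X_1$ and take expectations.

It remains to note that $|h(\tilde\alpha)-h(\alpha)|\le C\alpha^3|\tilde\alpha/\alpha-1|^{1/2}$. Indeed, $h'(u)=-q(u)f'(q(u))/f(q(u))$ is $\mathcal O(u^2)$ on $(0,1/2]$ and square integrable on $(0,1)$. □

Let $P$ and $P_n$ denote the true and empirical laws of $(X_i,e_i)$. Let $\mathcal A$ be the class of subsets of $R^{p+1}$ which are Boolean combinations of at most five polynomial inequalities of degree at most two. It is a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes ([3], Theorem 5.1) and the moment assumption give, w.h.p.,

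$$|P_nA-PA|\le C\Big(\sqrt{\frac{\ell\,PA}n}+\frac\ell n\Big)\ \text{ for all }A\in\mathcal A,\qquad \max_i|e_i|\le n^{1/5}. \tag{16}$$

**Lemma 2** Under Conditions $\mathcal C1$ and $\mathcal C2$, w.h.p., for all $\alpha\in[a_n,1]$,

$$|L(\alpha,\beta)-\bar L(\alpha,\beta)|\le C\alpha^3\varepsilon(\alpha)\quad\text{for }\|\beta\|\le1, \tag{17}$$

$$L(\alpha,\beta)\ge v(\alpha)+\alpha^3\big[c\min(\|\beta\|^2,1)-C\varepsilon(\alpha)\big]\quad\text{for all }\beta. \tag{18}$$

*Proof:* Applying (16) to a set and its complement gives

$$|G_{n,\beta}-G_\beta|\le C\Big(\sqrt{\ell\min(G_\beta,1-G_\beta)/n}+\ell/n\Big).$$

Let $\|\beta\|\le1$ and $\alpha\le1/2$. There is a constant $C_0$ such that $G_\beta(C_0\alpha)\ge3\alpha/2$. On $[0,C_0\alpha]$ the two brackets in (11) differ by at most $C\alpha\varepsilon(\alpha)=o(\alpha)$. So both integrands vanish beyond $C_0\alpha$, and (17) follows.

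For $\alpha>1/2$ use $1-G_\beta(r)\le C(1+r)^{-5}$. The first integrand in (11) vanishes beyond $n^{1/5}+K$. The integrals therefore differ by at most $C\sqrt{\ell/n}+C\ell n^{-3/5}$, which gives (17) again.

Now let $\|\beta\|>1$ and $\bar\beta=\beta/\|\beta\|$. Then $G_\beta\le G_{\bar\beta}$. Using $C\sqrt{\ell x/n}\le x+C^2\ell/n$ with $x=G_{\bar\beta}-G_\beta$, we get

$$G_{n,\beta}\le G_{\bar\beta}+C\Big(\sqrt{\ell\min(G_{\bar\beta},1-G_{\bar\beta})/n}+\ell/n\Big).$$

The same integrations give $L(\alpha,\beta)\ge\bar L(\alpha,\bar\beta)-C\alpha^3\varepsilon(\alpha)$. Together with (13) and (17), this proves (18). □

**Theorem 1** Under Conditions $\mathcal C1$ and $\mathcal C2$,

$$\sup_{w\in\mathcal W(a_n,b)}\Big(|\hat\sigma_w^2-\sigma^2|+\|\hat\beta_w-\beta^0\|^2\Big)=\mathcal O_p\Big(\sqrt{\frac{\log n}{na_n}}\Big).$$

In particular, both estimators are consistent however $w$ is chosen from this class.

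*Proof:* We have $\gamma_w\hat\sigma_w^2=L_w(\hat\beta_w)\le L_w(0)$. Integrate (18) at $\hat\beta_w$, and (17) at $0$, with respect to $\mu_w$. By (7), w.h.p.,

$$|\hat\sigma_w^2-1|+\min(\|\hat\beta_w\|^2,1)\le\frac C{H(\mu_w)}\int\alpha^3\varepsilon(\alpha)\,d\mu_w\le C\varepsilon(a_n). \tag{19}$$

The last bound tends to zero, so the minimum with $1$ may be dropped. □

To study $T_w$ we need the centered score process

$$S(\alpha,\beta)=\frac1{\sqrt n}\sum_{i=1}^n\big[X_i\psi_\alpha(r_i(\beta))-EX_1\psi_\alpha(r_1(\beta))\big].$$

**Lemma 3** Under Conditions $\mathcal C1$, w.h.p., the following hold for all $\alpha\in[n^{-2/3},1]$, $\tilde\alpha\in(0,1]$ and $\|\beta\|,\|\tilde\beta\|\le n^{-1/7}$:

$$\|S(\alpha,\beta)\|\le C\alpha^{3/2}\sqrt\ell, \tag{20}$$

$$\|S(\alpha,\beta)-S(\tilde\alpha,\tilde\beta)\|\le C\alpha^{3/2}\ell^{-1}\quad\text{if }|\alpha-\tilde\alpha|,\ \|\beta-\tilde\beta\|\le\alpha\ell^{-5}, \tag{21}$$

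$$\|S(\alpha,\beta)\|\le C\alpha^{3/2}\sqrt{\log\ell}\quad\text{if }\alpha\le\tfrac14,\ \|\beta\|\le\alpha\ell^6. \tag{22}$$

*Proof:* Let $g(x,e)$ be a coordinate of $x\psi_\alpha(e-x^\top\beta)$, or of the difference of two such functions. The sets $\{g>y\}$ and $\{g<-y\}$ belong to $\mathcal A$, and $|g|\le C(1+|e|)$. Integrating (16) over $y$ gives

$$\sqrt n\,|(P_n-P)g|\le C\sqrt\ell\int_0^\infty\sqrt{P(|g|>y)}\,dy+\frac{C\ell}{\sqrt n}\min(\|g\|_\infty,n^{1/5}). \tag{23}$$

Here the levels $y>Cn^{1/5}$ are covered by the first term, since their level sets contain no observation and have probability $\mathcal O(1/n)$. For the functions occurring in (20) and (21), we have $\|g\|_\infty\le C\alpha$ when $\alpha\le1/4$. Hence the last term of (23) is always at most $C\alpha^{3/2}\ell n^{-1/6}$.

For (20), the integral in (23) is bounded. It is at most $C\alpha^{3/2}$ when $\alpha\le1/4$, because $P(g\ne0)\le\alpha$.

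For (21), put $\delta=\ell^{-5}$ and $A=\{|e-x^\top\beta|\le q(\alpha)\}$, and define $\tilde A$ likewise. On $A\cap\tilde A$ we have $|g|\le C\delta\alpha$. If $\alpha\le1/4$, then $P(A\triangle\tilde A)\le C\delta\alpha$, so the integral in (23) is at most $C\alpha^{3/2}\delta^{1/2}$. If $\alpha>1/4$, then

$$P(A\triangle\tilde A)\le|\alpha-\tilde\alpha|+Cn^{-1/7}\le C\delta.$$

Thus $P(|g|>y)\le C\min(\delta,y^{-5})$ for $y>C\delta$, and the integral is at most $C\delta^{3/10}=C\ell^{-3/2}$. This proves (21).

By (21), it suffices to prove (22) on a net. Take a geometric grid in $\alpha$ with ratio $1+\ell^{-5}$, and for each grid point an $\alpha\ell^{-5}/2$-net of the admissible $\beta$. There are at most $\ell^C$ points in all. At each of them the summands of $S$ are bounded by $C\alpha$ and have variance at most $C\alpha^3$. Since $n\alpha\ge n^{1/3}$, Bernstein's inequality and a union bound give (22). □

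**Lemma 4** Under Conditions $\mathcal C1$, w.h.p., for all $\alpha\in[n^{-2/3},1]$ and $\|\beta\|,\|\beta+\Delta\|\le R\le n^{-1/7}$,

$$\begin{aligned}L(\alpha,\beta+\Delta)-L(\alpha,\beta)={}&h(\alpha)\big(\|\beta+\Delta\|^2-\|\beta\|^2\big)-\frac2{\sqrt n}\int_0^1\Delta^\top S(\alpha,\beta+s\Delta)\,ds\\&+\mathcal O\Big(\|\Delta\|\Big[\frac{\alpha^{3/2}}{\ell\sqrt n}+\alpha^3Rn^{-1/14}\Big]\Big).\end{aligned} \tag{24}$$

*Proof:* The function $L(\alpha,\cdot)$ is the minimum of $n^{-1}\sum_{i\in I}r_i^2(\cdot)$ over the sets $I$ of size $\lceil n\alpha\rceil$. Along the segment it is continuous and piecewise quadratic. At all but finitely many $s$, its derivative at $\tilde\beta=\beta+s\Delta$ is

$$-\frac2n\Delta^\top\sum_{i\in I}X_ir_i(\tilde\beta),$$

where $I$ is a minimizing set.

Let $x$ be the $\lceil n\alpha\rceil$-th smallest absolute residual at $\tilde\beta$, and put $\tilde\alpha=G(x)$. Since $G_{n,\tilde\beta}(x-)\le\alpha\le G_{n,\tilde\beta}(x)$, (16) gives $|G_{\tilde\beta}(x)/\alpha-1|\le C\varepsilon(\alpha)$. By (12),

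$$|\tilde\alpha/\alpha-1|\le Cn^{-1/7}.$$

Applying (16) to a null set shows that at most $C\ell$ absolute residuals equal $x$. Moreover, $x\le C\alpha$ if $\alpha\le1/2$, and $x\le Cn^{1/5}$ always. Therefore

$$\frac1{\sqrt n}\sum_{i\in I}X_ir_i(\tilde\beta)=\sqrt n\,EX_1\psi_{\tilde\alpha}(r_1(\tilde\beta))+S(\tilde\alpha,\tilde\beta)+\mathcal O(\alpha^{3/2}/\ell),$$

where the expectation is taken with $\tilde\alpha,\tilde\beta$ held fixed. Apply (15) and (21), and integrate over $s$. □

**Lemma 5** Under Conditions $\mathcal C1$, for each $n$ the data can be defined together with a standard Brownian motion $B$ so that, w.h.p.,

$$|\theta^\top S(\alpha,0)-B(v(\alpha))|\le C\alpha^{3/2}/\ell\quad\text{for all }\alpha\in[n^{-2/3},1]. \tag{25}$$

*Proof:* We use the Skorohod embedding. Generate the pairs $(X_i,|e_i|)$ independently of $B$, and put $\xi_i=|\theta^\top X_i||e_i|/\sqrt n$. Taking the indices in increasing order of $|e_i|$, run $B$ until it has moved by $\xi_i$. Choose the sign of $e_i$ so that this increment equals $\theta^\top X_ie_i/\sqrt n$. The signs are conditionally independent and fair, as required.

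The $i$-th step lasts $\xi_i^2\eta_i$. The $\eta_i$ are i.i.d. exit times from $[-1,1]$, independent of the pairs, with mean one and finite variance. If $\xi_i=0$, draw the sign and $\eta_i$ independently. Thus $\theta^\top S(\alpha,0)=B(\tilde v(\alpha))$, where

$$\tilde v(\alpha)=\sum_i\xi_i^2\eta_iI\{|e_i|\le q(\alpha)\},\qquad E\tilde v(\alpha)=v(\alpha),\qquad\operatorname{var}\frac{\tilde v(\alpha)}{v(\alpha)}\le\frac C{n\alpha}\le Cn^{-1/3}.$$

Take a grid of $\mathcal O(\ell^5)$ points in $[n^{-2/3},1]$ whose consecutive values of $v$ have ratio at most $1+\ell^{-4}$. Chebyshev's inequality on the grid and monotonicity give $|\tilde v/v-1|\le3\ell^{-4}$ on the whole interval, w.h.p.

Around each grid value $t=v(\alpha)$, the oscillation of $B$ on $[t(1-5\ell^{-4}),t(1+5\ell^{-4})]$ exceeds $\sqrt t/\ell$ with probability at most $Ce^{-c\ell^2}$. A union bound proves (25). □

From now on we work on this probability space. For $\nu\ne0$ put

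$$Z(\nu)=V(\nu)^{-1/2}\int B(v(\alpha))\,d\nu(\alpha).$$

By (5), this is a standard normal variable. Linearization suggests $T_w\approx Z(\mu_w)$. The next theorem shows that the part of $\mu_w$ lying well below $\tau_w$ drops out of the numerator.

**Theorem 2** Under Conditions $\mathcal C1$ and $\mathcal C2$, w.h.p., the following hold for all $w\in\mathcal W(a_n,b)$.

(i) If $\tau_w>n^{-1/6}$, then $|T_w|\le C\ell^{-1/2}$.

(ii) If $\tau_w\le n^{-1/6}$, let $\mu_0,\mu_1,\mu_2$ be the restrictions of $\mu_w$ to

$$(0,\tau_w\ell^{-4}),\qquad[\tau_w\ell^{-4},\tau_w\ell^7),\qquad[\tau_w\ell^7,1],$$

respectively. Then

$$\Big|T_w-\frac1{\sqrt{V(\mu_w)}}\int B(v(\alpha))\,d\mu_2(\alpha)\Big|\le C\sqrt{\log\ell}\,\frac{J(\mu_1)}{\sqrt{V(\mu_w)}}+\frac C{\sqrt\ell}. \tag{26}$$

*Proof:* Write $\tau,H,V,J,\hat\beta$ for the quantities belonging to $w$. Hölder's inequality gives $\int\alpha^{5/2}d\mu_w\le CH^{2/3}J^{1/3}$. So (19) and (9) yield

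$$|\hat\sigma_w^2-1|+\|\hat\beta\|^2\le C\sqrt{\ell/n}\,(J/H)^{1/3}\le C\ell^{2/3}(\tau/n)^{1/3}. \tag{27}$$

Also, w.h.p., $n\theta^\top(\sum_iX_iX_i^\top)^{-1}\theta=1+\mathcal O(n^{-1/3})$.

In case (i), (27) gives $\|\hat\beta\|/\tau\le C\ell^{1/3}n^{-1/36}$. By (19), $\hat\sigma_w\ge1/2$. This proves (i).

In case (ii), (27) gives $\|\hat\beta\|\le n^{-1/6}$ and $|\hat\sigma_w^2-1|\le n^{-1/3}$. For large $n$ we also have $\tau\ell^{-4}\ge n^{-2/3}$ and $\tau\ell^7\le1/4$.

On $\mu_0$ we use only the values of the objective. By (14), (17) and (9), for $\|\beta\|\le R\le n^{-1/7}$,

$$\int\big|L(\alpha,\beta)-v(\alpha)-h(\alpha)\|\beta\|^2\big|\,d\mu_0\le C\sqrt{\ell/n}\;\tau\ell^{-4}J+CHR^3\le CH(\tau^2\ell^{-3}+R^3).$$

On $\mu_1+\mu_2$ we use (24). Since $1/(H\sqrt n)=\tau/\sqrt V$, we obtain, for $\|\beta\|,\|\beta+\Delta\|\le R$,

$$\begin{aligned}\frac{L_w(\beta+\Delta)-L_w(\beta)}H={}&\|\beta+\Delta\|^2-\|\beta\|^2-\frac{2\tau}{\sqrt V}\int\!\!\int_0^1\Delta^\top S(\alpha,\beta+s\Delta)\,ds\,d(\mu_1+\mu_2)(\alpha)\\&+\mathcal O\Big(\|\Delta\|\big(\tau\ell^{-1/2}+Rn^{-1/14}\big)+\tau^2\ell^{-3}+R^3\Big).\end{aligned} \tag{28}$$

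First take $\beta=0$, $\Delta=\hat\beta$ and $R=\|\hat\beta\|$. The left-hand side is nonpositive. By (20) and (9), the integral term is $\mathcal O(R\tau\ell)$. Hence $R^2(1-o(1))\le CR\tau\ell+C\tau^2$, and so $\|\hat\beta\|\le C\tau\ell$.

Next take $\beta=\hat\beta$, $\Delta=\pm\tau\theta/\ell$ and $R=\tau\ell^2$. By global minimality, the left-hand side of (28) is nonnegative for both signs. On the support of $\mu_2$ we have $R\le\alpha\ell^{-5}$, so (21) and (25) give

$$\theta^\top S(\alpha,\hat\beta+s\Delta)=B(v(\alpha))+\mathcal O(\alpha^{3/2}/\ell).$$

On the support of $\mu_1$ we have $R\le\alpha\ell^6$, so (22) applies. Dividing (28) by $2\tau^2/\ell$ and using (9), we get

$$0\le\pm\Big(\frac{\theta^\top\hat\beta}\tau-\frac1{\sqrt V}\int B(v)\,d\mu_2\Big)+C\sqrt{\log\ell}\,\frac{J(\mu_1)}{\sqrt V}+C\big(\ell^{-1/2}+\ell^2n^{-1/14}+\ell^7\tau\big).$$

The last bracket is $\mathcal O(\ell^{-1/2})$. Finally, $T_w=(\theta^\top\hat\beta/\tau)(1+\mathcal O(n^{-1/3}))$ and $|\theta^\top\hat\beta|/\tau\le C\ell$. This proves (26). □

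**Corollary 1** Under Conditions $\mathcal C1$, if $n^{-1/5}\ell^3\le a_n<b$, then w.h.p.

$$\sup_{w\in\mathcal W(a_n,b)}|T_w-Z(\mu_w)|\le C\ell^{-1/2}.$$

*Proof:* By (9), for large $n$ we have $\tau_w\le n^{-1/6}$ and $\tau_w\ell^7<a_n$. Thus $\mu_2=\mu_w$ in (26). □

## The largest $t$-statistic

Let $M(a,b)$ be the positive part of the maximum of $Z(\nu)$ over nonzero measures $\nu$ on $[a,b]$. The maximum is attained, because $Z$ is unchanged by rescaling $\nu$ and is weakly continuous on probability measures. For the origin of the next lemma see [7], [8], [10] and the introduction.

**Lemma 6** Put $\omega=v(b)/v(a)$ and $U=\operatorname{arcosh}\sqrt\omega$. For $x>0$,

$$P(M(a,b)>x)=\Pi_\omega(x):=\sum_{k\ge1}\pi_kP(\chi_k^2>x^2),\qquad \pi_k=\frac1{\pi(k-1)!}\int_0^U\frac{u^{k-1}\,du}{\sqrt{\omega-\cosh^2u}}. \tag{29}$$

As $\omega\to\infty$,

$$M(a,b)-\sqrt{\tfrac12\log\omega}\ \xrightarrow{d}\ N\big(0,\tfrac34\big). \tag{30}$$

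*Proof:* By Brownian scaling, we may maximize $\int B\,d\nu\big/\big(\int_0^\omega\nu((t,\omega])^2dt\big)^{1/2}$ over measures on $[1,\omega]$. Let $A=\max_{1\le t\le\omega}B(t)/t$, attained at $t_0$. If $A\le0$, then $M=0$.

If $A>0$, let $\Gamma$ be the least nondecreasing concave function on $[0,\omega]$ with $\Gamma(0)=0$ and $\Gamma\ge B$ on $[1,\omega]$. Then

$$\int B\,d\nu\le\int\Gamma\,d\nu=\int_0^\omega\Gamma'(t)\,\nu((t,\omega])\,dt.$$

The measure with $\nu((t,\omega])=\Gamma'(t+)$ is carried by $\{t\ge1:\Gamma(t)=B(t)\}$. So the Cauchy–Schwarz bound is attained, and

$$M^2=\int_0^\omega\Gamma'^2=A^2t_0+\sum_{0<y<A}y^2\zeta.$$

The sum runs over the faces of the concave majorant of $B$ on $[1,\omega]$, with lengths $\zeta$ and slopes $y$.

Now let $\omega-1$ be exponential with rate $z$, independent of $B$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By Pitman and Uribe Bravo ([12], Proposition 1 and Corollary 2), the faces fill the interval up to a null set and form a Poisson process with intensity

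$$e^{-z\zeta}\zeta^{-1/2}\phi(y\sqrt\zeta)\,d\zeta\,dy.$$

They are independent of $B(1)$. Put $\zeta_x=\sum_{y>x}\zeta$ and $m_x=\sum_{y>x}(y-x)\zeta$. Then $A\le x$ if and only if $B(1)\le x-m_x$. Given the faces, $A$ therefore has density $(1+\zeta_x)\phi(x-m_x)$, and $t_0=1+\zeta_A$. Hence, for $\lambda>0$,

$$E\big[e^{-\lambda M^2/2};M>0\big]=\int_0^\infty E\big[(1+\zeta_x)e^{-\lambda x^2(1+\zeta_x)/2}\phi(x-m_x)\big]\;E\Big[e^{-\frac\lambda2\sum_{0<y<x}y^2\zeta}\Big]\,dx. \tag{31}$$

Write $s=(1+\lambda)^{-1/2}$ and $u(x)=\operatorname{arsinh}(x/\sqrt{2z})$. We use Campbell's formula and the identity $\int_0^\infty(2\pi\zeta)^{-1/2}e^{-r\zeta/2}d\zeta=r^{-1/2}$. They show that the second expectation under the integral in (31) is $e^{su(x/s)-u(x)}$. They also give, for $k,\xi\ge0$,

$$Ee^{-k\zeta_x-\xi m_x}=\frac{\sqrt{2z}\,e^{u(x)}}{\xi+x+\varrho},\qquad\varrho=\sqrt{x^2+2z+2k}.$$

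Inverting in $\xi$ and integrating against $\phi(x-m)$ yields

$$E\big[e^{-k(1+\zeta_x)}\phi(x-m_x)\big]=\sqrt{2z}\,e^{u(x)+z}\big(1-\Phi(\varrho)\big).$$

Differentiate in $k$ at $k=\lambda x^2/2$. The first expectation under the integral in (31) then equals $\sqrt{2z}\,e^{u(x)}\phi(x/s)(2z+x^2/s^2)^{-1/2}$. Substituting $x=s\sqrt{2z}\sinh u$ turns (31) into

$$s\sqrt{\frac z\pi}\int_0^\infty e^{su-z\sinh^2u}du=\int_1^\infty ze^{-z(\omega-1)}\Big[\frac s\pi\int_0^{\operatorname{arcosh}\sqrt\omega}\frac{e^{su}\,du}{\sqrt{\omega-\cosh^2u}}\Big]d\omega.$$

By uniqueness of Laplace transforms and continuity in $\omega$, the bracket equals $E[e^{-\lambda M^2/2};M>0]$ for each fixed $\omega>1$. The bracket is $\sum_k\pi_ks^k$, and $s^k=Ee^{-\lambda\chi_k^2/2}$. This proves (29).

At $s=1$ we get $P(M>0)=1-\pi^{-1}\arcsin\omega^{-1/2}$, which tends to one. By (29), given $M>0$ the variable $M^2$ has the law of $\chi^2_{1+N}$, where $N$ is Poisson with a random mean $u$. The density of $u$ on $(0,U)$ is proportional to $e^u(\omega-\cosh^2u)^{-1/2}$. For large $\omega$ and $x\ge1$, this gives $P(u<U-x)\le Ce^{-x}$. Thus $u=\frac12\log\omega+\mathcal O_p(1)$.

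Consequently $M^2$ is asymptotically normal with mean $\frac12\log\omega$ and variance $\frac32\log\omega$. The delta method gives (30). □

**Theorem 3** Let Conditions $\mathcal C1$ and $\mathcal C2$ hold and let $a_n\to0$. With $\Lambda_n=\frac32\log\min\{a_n^{-1},\sqrt n\}$,

$$\sup_{w\in\mathcal W(a_n,b)}T_w-\sqrt{\Lambda_n}\ \xrightarrow{d}\ N\big(0,\tfrac34\big).$$

*Proof:* Put $a_n^-=\max(a_n,n^{-1/2})$ and $a_n^+=\max(a_n,n^{-1/2}\ell^9)$. By (7), $\frac12\log(v(b)/v(a_n^-))=\Lambda_n+\mathcal O(1)$. Replacing $a_n^-$ by $a_n^+$ changes this by $\mathcal O(\log\ell)$, and only when $\Lambda_n\asymp\ell$. So (30) gives, for both signs,

$$M(a_n^\pm,b)-\sqrt{\Lambda_n}\ \xrightarrow{d}\ N\big(0,\tfrac34\big). \tag{32}$$

It therefore suffices to prove

$$M(a_n^+,b)-o_p(1)\le\sup_wT_w\le M(a_n^-,b)+o_p(1).$$

*Upper bound.* If $a_n\ge n^{-1/5}\ell^3$, use Corollary 1. Otherwise $\Lambda_n\asymp\ell$, and we use Theorem 2. The weights in case (i) have $T_w=o(1)$. In case (ii), $\mu_2$ is carried by $[a_n^-,b]$ by (9), and $J(\mu_1)\le C\sqrt{V(\mu_1)\log\ell}$ by (8). Since $V(\mu_1)+V(\mu_2)\le V(\mu_w)$, (26) and the Cauchy–Schwarz inequality give

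$$\begin{aligned}T_w&\le M(a_n^-,b)\sqrt{\frac{V(\mu_2)}{V(\mu_w)}}+C\log\ell\,\sqrt{\frac{V(\mu_1)}{V(\mu_w)}}+o(1)\\&\le\sqrt{M(a_n^-,b)^2+C\log^2\ell}+o(1).\end{aligned}$$

By (32), $M(a_n^-,b)$ is of order $\sqrt\ell$. So the last expression is $M(a_n^-,b)+o_p(1)$.

*Lower bound.* W.h.p. $M(a_n^+,b)>0$. Let $\nu$ attain it, normalized by $V(\nu)=1$. The standard error belonging to $\nu$ may be too large for linearization, so we add a small atom at $b$. Put $\tilde\nu=\nu+\ell^{-1}\delta_b$, and let $\mu_w$ be $\tilde\nu$ rescaled to unit mass. Then

$$1\le\sqrt{V(\tilde\nu)}\le1+\ell^{-1},\qquad H(\tilde\nu)\ge h(b)/\ell.$$

Hence $\tau_w\le C\ell n^{-1/2}$ and $\tau_w\ell^7<a_n^+$. Thus $\mu_2=\mu_w$. Theorem 2 holds simultaneously for all weights, so it applies to this random $w$ and gives

$$T_w=\frac{M(a_n^+,b)+B(v(b))/\ell}{\sqrt{V(\tilde\nu)}}+o(1)=M(a_n^+,b)+o_p(1).\qquad\square$$

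One might hope to remove the effect by admitting only efficient weights. Let $\kappa_*$ be the infimum of $\kappa_w$ over $\bigcup_{0<a<b}\mathcal W(a,b)$. It is positive by (8). Call $\operatorname{eff}(w)=\kappa_*^2/\kappa_w^2$ the *relative efficiency* of $w$. For normal errors and $b=1$ we have $h=v$ and $\kappa_*=1$, so this is the usual efficiency with respect to the ordinary least squares.

**Theorem 4** Let the assumptions of Theorem 3 hold.

(i) For every $\eta\in(0,1)$,

$$\Lambda_n^{-1/2}\sup\{T_w:\ w\in\mathcal W(a_n,b),\ \operatorname{eff}(w)\ge\eta\}\ \xrightarrow{p}\ \sqrt{1-\eta}.$$

(ii) Over the LTS weights $w=I_{[0,\alpha)}$ with $\alpha\in[a_n,b]$, we have $\sup|T_w|=\mathcal O_p(\sqrt{\log\log n})$.

*Proof:* (i) The admitted weights have $\tau_w\asymp n^{-1/2}$. Fix $d\in(0,b)$, and let $\nu_1,\nu_2$ be the restrictions of $\mu_w$ to $(0,d)$ and $[d,b]$. By (8) and the definition of $\kappa_*$,

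$$\sqrt{\eta V(\mu_w)}\le\kappa_*H(\mu_w)\le Cd^{3/2}\sqrt{V(\mu_w)}+\sqrt{V(\nu_2)}.$$

Superadditivity then gives $V(\nu_1)/V(\mu_w)\le1-\eta+Cd^{3/2}$.

The term with $\mu_1$ in (26) is $\mathcal O(\log\ell)$, and it vanishes unless $\Lambda_n\asymp\ell$. Therefore

$$T_w\le M(a_n^-,b)\sqrt{1-\eta+Cd^{3/2}}+M(d,b)+o(\sqrt{\Lambda_n}).$$

Divide by $\sqrt{\Lambda_n}$, let $n\to\infty$, and then let $d\to0$. This gives the upper bound.

For the lower bound, fix $\tilde\eta\in(\eta,1)$. Fix a measure $\nu_2$ with compact support in $(0,b]$, with $V(\nu_2)=1$ and relative efficiency greater than $\eta/\tilde\eta$. Let $\nu_1$ attain $M(a_n^+,d)$, with $V(\nu_1)=1$. Put

$$\nu=\sqrt{1-\tilde\eta}\,\nu_1+\sqrt{\tilde\eta}\,\nu_2.$$

By (8), $\int w_{\nu_1}w_{\nu_2}q^2\le w_{\nu_2}(0)\gamma(\nu_1)\le Cw_{\nu_2}(0)d^{3/2}$. So $V(\nu)\to1$ as $d\to0$, uniformly in $n$ and in the data. Also $H(\nu)\ge\sqrt{\tilde\eta}\,H(\nu_2)$.

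For small $d$, the corresponding $w$ therefore has $\operatorname{eff}(w)>\eta$, and $\mu_2=\mu_w$ for large $n$. By (26),

$$T_w=V(\nu)^{-1/2}\sqrt{1-\tilde\eta}\;M(a_n^+,d)+\mathcal O_p(1).$$

By (30), $M(a_n^+,d)/\sqrt{\Lambda_n}\to1$ in probability. Let $d\to0$ and then $\tilde\eta\downarrow\eta$.

(ii) For a point mass, $J(\mu_1)\le C\sqrt{V(\mu_w)}$. So Theorem 2 gives, w.h.p.,

$$|T_w|\le\sup_{n^{-2}\le t\le1}\frac{|B(t)|}{\sqrt t}+C\sqrt{\log\ell}.$$

The law of the iterated logarithm at zero completes the proof. □

If the range $[a,b]$ is fixed in advance, the cost of choosing $w$ is bounded and can be computed.

**Theorem 5** Let Conditions $\mathcal C1$ hold. Fix $0<a<b\le1$ and put $\omega=v(b)/v(a)$. Taking suprema over $\mathcal W(a,b)$, we have $\sup_w|\hat\sigma_w^2-\sigma^2|=\mathcal O_p(n^{-1/2})$ and, for $x>0$,

$$\lim_nP\big(\sup_wT_w>x\big)=\Pi_\omega(x),$$

$$2\Pi_\omega(x)-\Pi_\omega(x)^2\le\lim_nP\big(\sup_w|T_w|>x\big)\le2\Pi_\omega(x).$$

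*Proof:* By (28), (20) and $\|\hat\beta_w\|\le C\ell n^{-1/2}$, we have $L_w(\hat\beta_w)-L_w(0)=\mathcal O(\ell^2/n)$ uniformly, w.h.p. By (11),

$$\sup_\alpha|L(\alpha,0)-v(\alpha)|\le\int_0^\infty|G_{n,0}-G|\,2r\,dr+\frac1n\max_ie_i^2.$$

This is $\mathcal O_p(n^{-1/2})$, since $E|G_{n,0}(r)-G(r)|\le\sqrt{(1-G(r))/n}$. The claim about the scale follows.

The one-sided limit follows from Corollary 1 and (29). The two-sided limit is $P(\sup_\nu|Z(\nu)|>x)$, which is at most $2\Pi_\omega(x)$.

For the lower bound, every $Z(\nu)$ is negatively correlated with every $-Z(\tilde\nu)$. By Slepian's inequality [14], the probability that both families stay below $x$ is at most what it would be if the families were independent. That value is $(1-\Pi_\omega(x))^2$. □

**Remark 3** Theorems 3, 4(i) and 5 remain true if only Lipschitz weight functions are admitted, as in [15], with no common bound on the Lipschitz constant. The upper bounds are inherited. For the lower bounds, approximate each measure weakly by measures with bounded density on the same interval. The functionals $Z$, $V$ and $H$ are continuous under this approximation, and Theorem 2 is uniform in $w$.

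## Numerical illustration

The substitution $\sinh u=\sqrt{\omega-1}\,\sin\varphi$ removes the singularity in (29):

$$\pi_k=\frac1{\pi(k-1)!}\int_0^{\pi/2}\frac{u^{k-1}}{\cosh u}\,d\varphi.$$

The table gives rounded values obtained from this formula by Simpson's rule, for normal errors and $b=1$. They evaluate the limits in Theorem 5 and are not finite-sample simulations. The fourth column bounds the worst-case level of the nominal two-sided 5% test. The last column solves $\Pi_\omega(x)=0.025$. With this critical value, the worst-case asymptotic two-sided level lies between 4.93% and 5%.

| $a$ | $\omega$ | $\Pi_\omega(1.96)$ | worst-case level at 1.96 | corrected critical value |
|---|---|---|---|---|
| 0.8 | 2.86 | 0.11 | 0.21 to 0.22 | 2.67 |
| 0.5 | 14.0 | 0.21 | 0.37 to 0.42 | 3.04 |
| 0.4 | 28.3 | 0.25 | 0.44 to 0.51 | 3.17 |

The class in the last row contains all the weight functions used in the numerical study of [15].

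**Conclusions.** Under Conditions $\mathcal C1$ and $\mathcal C2$, choosing the weights from the data preserves the consistency of the scale estimator, but it can invalidate the usual significance test. If a fixed fraction of the residuals always keeps full weight, Theorem 5 supplies the correction. If that fraction tends to zero, no fixed critical value suffices, even among weights with 95% relative efficiency. These results describe the worst case over all rules of choice and concern exact minimizers. We do not claim that the particular stability rule of [15] attains this worst case.
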